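# A sharp bound on the efficiency loss of the pseudo-likelihood estimator of the Bernstein copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-likelihood estimator of a bivariate Bernstein copula of order $(m,n)$ is compared with the semiparametric information bound, for positive weights and unknown absolutely continuous marginals. For $3\le m\le n$, it is proved that no regular estimator improves its asymptotic variance by more than a factor $1+C/m^2$, uniformly over the weights and their linear functionals. Examples show that the order $m^{-2}$ is exact as $m\to\infty$, uniformly in $n\ge m$. The largest relative loss over $n\ge m$ is asymptotic to $4/m^2$. Further examples show that the loss is unbounded when $m=2$, and that it can be of order $n$ in one-parameter subfamilies.

## 1. Introduction

We consider the Bernstein copula (Sancetta and Satchell, 2004), which also arises from the order-statistics construction of Baker (2008). Fix $m,n\ge2$, put $p=m-1$ and $q=n-1$, and let $b_{k,p}(u)=\binom pk u^k(1-u)^{p-k}$. Then $\beta_k=mb_{k,p}$ and $\gamma_l=nb_{l,q}$ are beta densities, and the Bernstein copula density of order $(m,n)$ is
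$$c(u,v)=\sum_{k=0}^p\sum_{l=0}^q r_{k,l}\,\beta_k(u)\gamma_l(v),$$
where $R=(r_{k,l})$ is a nonnegative matrix satisfying
$$\sum_l r_{k,l}=\frac1m,\qquad \sum_k r_{k,l}=\frac1n.\tag{1}$$

Suppose that a sample of size $N$ has this copula and unknown absolutely continuous marginals. Dou, Kuriki, Lin and Richards (2016) estimated $R$ by substituting rescaled empirical marginals into the likelihood and maximizing with an EM algorithm. They showed that the resulting *pseudo-likelihood estimator* $\widehat R$ is asymptotically normal when all $r_{k,l}$ are positive. They also observed that it does not attain the information bound for known marginals. This leaves open how much of the excess variance a better estimator could remove.

Exact efficiency of pseudo-likelihood is rare. Genest and Werker (2002) gave conditions for it, and these fail for the Farlie–Gumbel–Morgenstern family, which is the case $m=n=2$. Pseudo-likelihood is efficient for the bivariate Gaussian copula (Klaassen and Wellner, 1997), but not for every structured Gaussian copula (Hoff, Niu and Wellner, 2014). Segers, van den Akker and Werker (2014) found relative efficiencies as low as 20% in Toeplitz models. An efficient alternative, based on sieves for the marginals, was proposed by Chen, Fan and Tsyrennikov (2006). Outside the Gaussian family the loss is hard to evaluate, because the information bound involves coupled Sturm–Liouville equations (Bickel et al., 1993, Section 4.7).

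In a fully nonparametric model, all regular asymptotically linear estimators are efficient. One may therefore expect a small loss when a rich family is fitted at a fixed smooth copula. This reasoning gives no rate, and it does not cover weights that vary arbitrarily with the order or approach the boundary of the parameter set.

We determine the order of the worst-case loss. Let $3\le m\le n$. Ignorance of the marginals can inflate the asymptotic variance of $\widehat R$ by a factor of order $n$. Nevertheless, no regular estimator can remove more than a fraction $O(m^{-2})$ of that variance, for any positive $R$ and any linear functional of $R$. The exponent is sharp, and the best asymptotic constant that is valid for all $n\ge m$ is $4$.

The results are stated in Section 2, together with the latent-variable representation on which they rest. Section 3 contains the examples that establish sharpness. Section 4 discusses limitations and open questions, and the upper bound on the loss is proved in the Appendix.

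## 2. Efficiency of the pseudo-likelihood estimator

Throughout, all $r_{k,l}$ are positive, so that $c$ is a strictly positive polynomial on $[0,1]^2$. Asymptotic variances refer to $N\to\infty$ with $m$, $n$ and $R$ fixed. They do not depend on the marginals, so we work with a pair $(U,V)$ having density $c$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of random variables, and $L_0^2$ for the square-integrable functions on $[0,1]$ with integral zero. The letter $C$ denotes absolute constants.

### 2.1. Three asymptotic variances

Call $h/c$ a *polynomial ratio* if $h$ is a polynomial of degree at most $p$ in $u$ and at most $q$ in $v$. By (1), the scores for $R$ form the space $\mathcal S$ of polynomial ratios whose conditional means given $U$ and given $V$ vanish.

For $a\in L_0^2$, put $A(u)=\int_0^u a$, and define
$$D_1a=A(U)\,c_u/c,\qquad D_2a=A(V)\,c_v/c,$$
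where subscripts on $c$ denote partial derivatives. The scores for the marginals are
$$\mathcal O(a_1,a_2)=a_1(U)+a_2(V)+D_1a_1+D_2a_2=\frac{\partial_u(A_1c)+\partial_v(A_2c)}c .$$
The tangent space is the closed space $\mathcal T=\mathcal S+\operatorname{range}\mathcal O$ (Bickel et al., 1993, Section 4.7). Integrating the last expression gives
$$E[\mathcal O(a_1,a_2)\mid U]=a_1(U),\qquad E[\mathcal O(a_1,a_2)\mid V]=a_2(V).\tag{2}$$
By integration by parts, the adjoints $D_i^*f\in L^2_0$ are determined by
$$(D_1^*f)'(u)=-\int_0^1 fc_u\,dv,\qquad (D_2^*f)'(v)=-\int_0^1fc_v\,du.\tag{3}$$

Let $\nu(R)$ be a linear functional that is not constant under (1). There is a unique $s\in\mathcal S$ such that the derivative of $\nu$ along any score $s'\in\mathcal S$ equals $\langle s,s'\rangle$, and every nonzero $s$ arises in this way. A *gradient* of $\nu$ is a mean-zero function that is orthogonal to $\operatorname{range}\mathcal O$ and has projection $s$ on $\mathcal S$. By (2),
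$$\psi_s=s-(D_1^*s)(U)-(D_2^*s)(V)$$
is a gradient. We use three standard facts.

- With known marginals, the information bound for $\nu$ is $\sigma_0^2=\|s\|^2$.
- The asymptotic variance of $\sqrt N\{\nu(\widehat R)-\nu(R)\}$ is $\sigma_{\rm PL}^2=\|\psi_s\|^2$ (Genest, Ghoudi and Rivest, 1995). Their correction terms take the form (3) because $\int sc\,du=\int sc\,dv=0$.
- With unknown marginals, every regular estimator has limit law $N(0,\sigma_*^2)$ convolved with another law. Here $\sigma_*$ is the norm of the projection of any gradient on $\mathcal T$, and also the smallest norm of a gradient (Bickel et al., 1993, Chapter 3).

In particular,
$$\sigma_0\le\sigma_*\le\sigma_{\rm PL},\qquad \sigma_{\rm PL}^2-\sigma_*^2=\operatorname{dist}(\psi_s,\mathcal T)^2.\tag{4}$$

### 2.2. The case in which $R$ is unrestricted

Define the worst-case loss by
$$\Delta(m,n)=\sup_{R,\,\nu}\ \frac{\sigma_{\rm PL}^2}{\sigma_*^2}-1,$$
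where $R$ ranges over the positive matrices satisfying (1). By symmetry, it suffices to consider $m\le n$. The following proposition is proved in the Appendix.

**Proposition 2.1.** *There is an absolute constant $C$ such that $\Delta(m,n)\le C/m^2$ whenever $3\le m\le n$. Moreover,*
$$\sup_{n\ge m}\Delta(m,n)\le\frac{4+o(1)}{m^2}\qquad(m\to\infty).$$

The exponent, the constant $4$ and the condition $m\ge3$ are all best possible, as we show in Sections 3.1–3.3.

**Proposition 2.2.**

(a) $\displaystyle\liminf_{m\to\infty}\ m^2\inf_{n\ge m}\Delta(m,n)>0$.

(b) $\displaystyle\lim_{m\to\infty}\ m^2\sup_{n\ge m}\Delta(m,n)=4$.

(c) $\displaystyle\lim_{n\to\infty}\Delta(2,n)=\infty$.

### 2.3. The case in which $R$ lies in a subfamily

Dou et al. (2016) also considered lower-dimensional parameterizations of $R$. For a smooth parameterization of full rank, Section 2.1 applies with $\mathcal S$ replaced by a subspace. The loss can then be much larger.

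**Proposition 2.3.** *Let $2\le m\le n$.*

(a) *In the full model and in every such subfamily, $\sigma_{\rm PL}^2\le(n+2)\sigma_0^2\le(n+2)\sigma_*^2$.*

(b) *There are absolute constants $c_0>0$ and $n_0$ such that, for $n\ge n_0$, some positive $R$ has the following two properties. In the full model, some linear functional has $\sigma_{\rm PL}^2\ge c_0n\,\sigma_0^2$ at $R$. In some one-parameter linear subfamily through $R$, the parameter has $\sigma_{\rm PL}^2\ge c_0n\,\sigma_*^2$ at $R$.*

Part (a) is proved in Section 2.4 and part (b) in Section 3.4.

**Remark 2.1.** For $m\ge3$, Propositions 2.1 and 2.3 together show that the largest value of $\sigma_*^2/\sigma_0^2$ in the full model has exact order $n$. This cost of unknown marginals is paid by every regular estimator.

### 2.4. The latent variables

Let $(K,L)$ have law $R$. Given $(K,L)$, let $U$ and $V$ be independent with densities $\beta_K$ and $\gamma_L$. These are the complete data of the EM algorithm. Given $K$, the variable $U$ is independent of $(L,V)$. Given $U$, the variable $K$ is binomial with parameters $p$ and $U$. Put
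$$Z_1=\frac{\beta_K'(U)}{\beta_K(U)}=\frac{K-pU}{U(1-U)},$$
and define $Z_2$ likewise from $(L,V)$. Then
$$D_1a=E[A(U)Z_1\mid U,V],\qquad E[A(U)Z_1\mid K]=-E[a(U)\mid K].$$

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. We have
$$\|A(U)Z_1\|^2=p\int_0^1\frac{A(u)^2\,du}{u(1-u)}=p\sum_{j\ge1}\frac{\langle a,P_j\rangle^2}{j(j+1)}\le\frac p2\|a\|^2.\tag{5}$$
The map $a\mapsto E[E[a\mid K]\mid U]$ is the Bernstein–Durrmeyer operator. Its eigenfunctions are the $P_j$. Its eigenvalues are $\prod_{i=1}^j(m-i)/(m+i)\le e^{-j(j+1)/m}$ for $j\le p$, and zero for $j>p$ (Derriennic, 1981).

Suppose that $a_i$ is orthogonal to the polynomials of degree at most $J_i$, for $i=1,2$. By conditional independence,
$$2|\langle A_1Z_1,A_2Z_2\rangle|\le\|E[a_1\mid K]\|^2+\|E[a_2\mid L]\|^2.$$
Jensen's inequality and (5) therefore give
$$\|D_1a_1+D_2a_2\|^2\le\kappa(p,J_1)\|a_1\|^2+\kappa(q,J_2)\|a_2\|^2,\tag{6}$$
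where
$$\kappa(p,J)=\frac p{(J+1)(J+2)}+e^{-(J+1)(J+2)/(p+1)}.$$
Taking $J_1=J_2=0$ and passing to adjoints, we obtain $\|D_1^*s\|^2+\|D_2^*s\|^2\le(q/2+1)\|s\|^2$. Since $s$ is orthogonal to the two correction terms, $\|\psi_s\|^2\le(q+3)\|s\|^2$. This proves Proposition 2.3(a).

Next, let $\mathcal H$ be the space of square-integrable variables $y=y_K(U)$. Let $\mathcal Y\subset\mathcal H$ consist of those $y$ for which every $y_k\beta_k$ is a polynomial of degree at most $p$. Neither space depends on $R$. Every function of $K$ lies in $\mathcal Y$, and $E[y\mid U,V]$ is a polynomial ratio for every $y\in\mathcal Y$.

To describe $\mathcal Y$, write $u=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and denote $d/d\theta$ by a dot. Define the unit vector $x=x(\theta)$ by
$$x_k=\binom pk^{1/2}\sin^k(\theta/2)\cos^{p-k}(\theta/2),\qquad 0\le k\le p.$$
This vector is known in physics as a spin coherent state (Radcliffe, 1971). Let $\Omega=\{-p/2,-p/2+1,\dots,p/2\}$, and let $\pi_\omega=2^{-p}\binom p{\omega+p/2}$ be the centered binomial law on $\Omega$. Comparing coefficients in $x(\theta)\cdot x(\theta')=\cos^p\{(\theta-\theta')/2\}$ shows that
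$$x(\theta)=\sum_{\omega\in\Omega}e^{i\omega\theta}w_\omega,\qquad\text{with orthogonal }w_\omega\in\mathbb C^m,\quad |w_\omega|^2=\pi_\omega.\tag{7}$$
In particular, the $r$th derivative of $x$ has length $O(p^{r/2})$ for each fixed $r$.

We represent $y\in\mathcal H$ by the vector function $Y=(y_kx_k)_k$. Then
$$\|y\|^2=\int_0^1|Y|^2du,\qquad E[y\mid U]=x\cdot Y,\qquad E[yZ_1\mid U]\,du=2\dot x\cdot Y\,d\theta.\tag{8}$$
Call a vector function *symmetric* if it is real and $Y_k(-\theta)=(-1)^kY_k(\theta)$. We claim that
$$y\in\mathcal Y\iff Y\text{ extends to a symmetric trigonometric polynomial with frequencies in }\Omega.\tag{9}$$
If $Y$ has this form, then $y_kb_{k,p}=Y_kx_k$ is an even trigonometric polynomial of degree at most $p$, and hence a polynomial in $u$ of degree at most $p$. Conversely, let $y\in\mathcal Y$. Square integrability forces $y_kb_{k,p}$ to be divisible by $u^{\lceil k/2\rceil}(1-u)^{\lceil(p-k)/2\rceil}$. Thus $Y_k=y_kb_{k,p}/x_k$ is a form of degree $p$ in $\sin(\theta/2)$ and $\cos(\theta/2)$, with the parity of $x_k$. This proves (9).

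Since $x$ is symmetric, so is every finite sum
$$\sum_{j\in\mathbb Z}\sum_{\omega\in\Omega}Y_{j,\omega}\,e^{i(j+\omega)\theta}w_\omega\qquad\text{with real }Y_{j,\omega}=Y_{-j,-\omega}.\tag{10}$$

## 3. Four extremal examples

The first two examples use the same test for inefficiency. Let $\varphi(u,v)$ be bounded, and suppose that
$$\int_0^1\varphi(u,v)\,u^j\,du=0\qquad\text{for all }v\text{ and }0\le j\le p.\tag{11}$$
Then $E[\varphi\mid V]=0$, and $\varphi$ is orthogonal to $\mathcal S$ and to every $\mathcal O(0,a_2)$. Put $\alpha=E[\varphi\mid U]+D_1^*\varphi$. By (2), the function $\varphi-\alpha(U)$ is orthogonal to $\mathcal T$. Its conditional means given $U$ and $V$ are $-D_1^*\varphi$ and $-E[\alpha(U)\mid V]$. Taking its inner product with $\psi_s$ and using (4), we find that for every nonzero $s\in\mathcal S$,
$$\sqrt{\Delta(m,n)}\ \ge\ \frac{|\langle D_1^*\varphi,D_1^*s\rangle|-\|\alpha\|\,\|D_2^*s\|}{\bigl(\|\varphi-E[\varphi\mid U]\|+\|D_1^*\varphi\|\bigr)\bigl(\|s\|+\|D_1^*s\|+\|D_2^*s\|\bigr)}.\tag{12}$$

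We also use the functions
$$\eta(v)=2v-1,\qquad \Lambda(t)=\int_0^1\frac{\eta(v)^2}{1+t\eta(v)}\,dv\quad(|t|<1).$$
The function $\Lambda$ is even and at least $1/3$. It equals $1/3+O(t^2)$ near zero and tends to infinity as $|t|\to1$.

### 3.1. An oscillating copula

This example proves Proposition 2.2(a). All estimates are for $p\to\infty$ and are uniform in $n\ge2$.

Put $\tau=1/(2\sqrt p)$. Let $\zeta_k$ be $\cos\tau k$ minus its average over $0\le k\le p$, and let $h=\sum_k\zeta_kb_{k,p}$. For a fixed $0<\varepsilon\le1/4$, take
$$r_{k,l}=\frac{1+\varepsilon\zeta_k\eta(l/q)}{mn},\qquad\text{so that}\qquad c(u,v)=1+\varepsilon h(u)\eta(v)\ge\tfrac12 .$$
Up to an additive constant, $h(u)=\operatorname{Re}(1-u+ue^{i\tau})^p$. Hence, uniformly in $u$,
$$h'(u)=-\frac{\sqrt p}2\Bigl\{e^{-u(1-u)/8}\sin\frac{u\sqrt p}2+o(1)\Bigr\}.\tag{13}$$

Call a function $F$ of $\theta$ *slow* if its $r$th derivative is $O(p^{r/2})$ on $[0,\pi]$ for every $r\ge0$. Because $h=\sum\zeta_kx_k^2$, the functions $h$, $\dot h/\sqrt p$, $1/c$ and $\Lambda(\varepsilon h)$ are slow. If $F$ is slow and $M$ is an integer of order $p$, three integrations by parts give
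$$\int_0^\theta F(t)\cos Mt\,dt=\frac{F(\theta)\sin M\theta}M+O(p^{-3/2}),\qquad\int_0^\pi F(t)\sin Mt\,dt=O(p^{-1}).\tag{14}$$

Let $M'$ be the odd member of $\{p-1,p\}$, let $M=M'+4$, and put
$$s=\frac{\eta(v)\cos M'\theta}c,\qquad\varphi=\eta(v)\sin\theta\cos M\theta.\tag{15}$$
Then $s\in\mathcal S$. Condition (11) holds because $du=\frac12\sin\theta\,d\theta$ and $M-2>p$. From (3) and (14),
$$D_1^*\varphi=-\frac{\varepsilon\dot h\sin\theta}{3M}\sin M\theta+O(p^{-1}),\qquad D_1^*s=-\frac{\varepsilon\dot h\,\Lambda(\varepsilon h)}{M'}\sin M'\theta+O(p^{-1}),$$
and both functions are $O(p^{-1/2})$. Also,
$$(D_2^*s)'(v)=-\varepsilon\eta(v)\int_0^\pi\frac{h\sin\theta}c\cos M'\theta\,d\theta=O(p^{-3/2}).$$
Thus the denominator of (12) is $O(1)$, and the subtracted term is $O(p^{-3/2})$.

Another application of (14), followed by (13) and the Riemann–Lebesgue lemma, gives
$$\begin{aligned}\langle D_1^*\varphi,D_1^*s\rangle&=\frac{\varepsilon^2}{12MM'}\int_0^\pi\dot h^2\Lambda(\varepsilon h)\sin^2\theta\cos4\theta\,d\theta+O(p^{-3/2})\\&=\frac{\varepsilon^2}{12p}\Bigl\{\frac I{96}+O(\varepsilon^2)+o(1)\Bigr\},\end{aligned}$$
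where
$$I=\int_0^\pi e^{-\sin^2\theta/16}\sin^4\theta\cos4\theta\,d\theta\ \ge\ \frac\pi{16}-\frac1{16}\int_0^\pi\sin^6\theta\,d\theta=\frac{11\pi}{256}.$$
For a sufficiently small fixed $\varepsilon$, the right side of (12) is therefore at least a positive constant times $1/p$.

### 3.2. A block copula

This example proves the lower bound in Proposition 2.2(b), the upper bound being Proposition 2.1. We first construct the test functions in $\mathcal H$. We then choose $R$ so that $V$ nearly reveals $K$.

Let $D^*$ be the adjoint of the map $a\mapsto A(U)Z_1$ from $L_0^2$ to $\mathcal H$. By (8), the $\theta$-derivative of $D^*y$ is $-2\dot x\cdot Y$.

Fix a nonzero polynomial $\chi(u)$ of degree $d$ that is divisible by $u^3(1-u)^3$, and let $p\to\infty$. For a standard normal variable $G$, the quantity $\Pr(G\le t_0)\operatorname{Var}(G\mid G\le t_0)$ is continuous in $t_0$, with limits $0$ and $1$. Choose $t_0$ so that it equals $1/2$, and let $t\in\Omega$ be nearest to $t_0\sqrt p/2$. Write $E_\pi$ for expectation under $(\pi_\omega)$, and put $\mu=E_\pi[\omega\mid\omega\le t]$ and
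$$f(\omega)=(\omega-\mu)1\{\omega\le t\},\qquad g(\omega)=(\omega-\mu)1\{\omega>t+d+2\}.$$
Then $E_\pi f=0$. By the central limit theorem with convergence of moments,
$$E_\pi[\omega f]=E_\pi f^2\sim\frac p8,\qquad E_\pi[\omega g]\sim\frac p8,\qquad\operatorname{Var}_\pi g\sim\frac p8.\tag{16}$$

Let $M=p/2-t-d$, which is an integer asymptotic to $p/2$. Define
$$X^f=\sum_\omega f(\omega)e^{i\omega\theta}w_\omega,\qquad Y^f=\operatorname{Re}(e^{iM\theta}X^f),$$
and define $Y^g$ likewise. Both $Y^f$ and $Y^g$ have the form (10). By (7),
$$x\cdot Y^f=E_\pi[f]\cos M\theta,\qquad\dot x\cdot Y^f=E_\pi[\omega f]\sin M\theta,$$
$$2|Y^f|^2=E_\pi f^2+E_\pi[f(\omega)f(-\omega)]\cos2M\theta,$$
and the same identities hold for $g$.

Let $y$ and $\phi$ be the elements of $\mathcal H$ represented by $\chi Y^f$ and $(\sin\theta)Y^g$. The frequencies of $\chi Y^f$ lie in $\Omega$, so $y\in\mathcal Y$. Also $E[y\mid U]=0$. The function $(\sin^2\theta)Y^g$ is symmetric, and all its frequencies exceed $p/2$ in absolute value. Hence $\phi\perp\mathcal Y$, by (8) and (9).

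From (16) and integration by parts, uniformly in $\theta$,
$$D^*y=\tfrac12\chi\cos M\theta+o(1),\qquad D^*\phi=\tfrac12\sin\theta\cos M\theta+o(1).$$
Moreover,
$$\|y\|^2\sim\frac p{16}\|\chi\|^2,\qquad\|\phi-E[\phi\mid U]\|^2\sim\frac p{16}\|\sin\theta\|^2,$$
where the norms on the right are in $L^2(du)$. Consequently,
$$\frac{\langle D^*\phi,D^*y\rangle}{(\|\phi-E[\phi\mid U]\|+\|D^*\phi\|)(\|y\|+\|D^*y\|)}=\frac2p\Bigl\{\frac{\langle\chi,\sin\theta\rangle}{\|\chi\|\,\|\sin\theta\|}+o(1)\Bigr\}.\tag{17}$$

We make two adjustments that preserve (17). First,
$$E[y\mid K=k]=\frac m2\operatorname{Re}\int_0^\pi e^{iM\theta}X^f_kx_k\,\chi\sin\theta\,d\theta=O(p^{-2}).$$
Indeed, $\chi\sin\theta$ vanishes to order seven at both endpoints, and the seventh derivative of $X_k^fx_k\chi\sin\theta$ is $O(p^4)$. Seven integrations by parts give the bound. By Lemma A.1, we can change $y$ within $\mathcal Y$, by $O(p^{-1})$ in norm, so that $E[y\mid U]=E[y\mid K]=0$. By (5), this changes $D^*y$ by $O(p^{-1/2})$ in norm.

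Second, we may assume that each $\phi_k$ is bounded and Lebesgue-orthogonal to the polynomials of degree at most $p$. Such elements are dense in $\mathcal Y^\perp$. To see this, let $z\in\mathcal H$ be orthogonal to all of them. Then each $z_k\beta_k$ annihilates the common kernel in $L^\infty$ of the moment functionals of orders $0,\dots,p$, and so $z\in\mathcal Y$.

Now fix $m$, $y$ and $\phi$, and let $n\to\infty$ through multiples of $m$. Divide $\{0,\dots,q\}$ into consecutive blocks $B_0,\dots,B_p$ of equal size, and take
$$r_{k,l}=\Bigl(1-\frac1n\Bigr)\frac{1\{l\in B_k\}}n+\frac1{mn^2}.$$
Then (1) holds and $c\ge1/n$. Obtain $B_k^\circ$ from $B_k$ by deleting $\lceil n^{3/4}\rceil$ indices at each end, and put
$$\varphi(u,v)=\phi_{\lfloor mv\rfloor}(u),\qquad s=\frac1c\sum_ky_k(u)\beta_k(u)\sum_{l\in B_k^\circ}b_{l,q}(v).$$
Condition (11) holds for $0\le v<1$, and $s\in\mathcal S$ because both conditional means of $y$ vanish.

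We have $\Pr(K=\lfloor mV\rfloor)\to1$. It follows that $\|\varphi-\phi\|\to0$. It also follows that $\|E[z\mid U,V]-z\|\to0$ for bounded $z\in\mathcal H$, and then for all $z\in\mathcal H$ by density. Furthermore, $s=E[y\iota\mid U,V]$, where $\iota=1\{L\in B_K^\circ\}/(nr_{K,L})$ is at most $2$ and tends to $1$ in probability. Therefore $\|s-y\|\to0$. By (5), $D_1^*s\to D^*y$ and $D_1^*\varphi\to D^*\phi$, while $\|\alpha\|$ stays bounded.

It remains to show that $D_2^*s\to0$. The derivatives of the block sums telescope, so (3) gives
$$|(D_2^*s)'(v)|\le C'n^2\Bigl\{\sum_k\sum_{l\in B_k^\circ}b_{l,q}(v)\Bigr\}\Bigl\{\sum_{k=1}^pb_{kn/m-1,\,q-1}(v)\Bigr\},$$
with $C'$ independent of $n$. The two index sets are at least $n^{3/4}$ apart. By Hoeffding's inequality, for every $v$ one of the two factors in braces is $O(e^{-\sqrt n/5})$, and the other is at most $1$.

Thus the right side of (12) converges to the left side of (17). The admissible polynomials $\chi$ are dense in $L^2(du)$, so the correlation in (17) can be made arbitrarily close to $1$. We conclude that $\liminf_m m^2\sup_{n\ge m}\Delta(m,n)\ge4$.

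### 3.3. A copula with $m=2$

This example proves Proposition 2.2(c). Let $f$ and $g$ be polynomials with integral zero and $\max|f|<1$. Put
$$c=1+\eta(u)f(v),\qquad s=\frac{\eta(u)g(v)}c,\qquad\tilde s=s+\frac{\eta(u)}{\Lambda(f(v))\,c}.$$
The Bernstein coefficients of $f$ in degree $q$ differ from the values $f(l/q)$ by $O(1/q)$. Hence, for all large $n$, the density $c$ has positive weights and $s\in\mathcal S$.

Direct integration shows that $\tilde s-s\perp\mathcal S$ and $E[\tilde s\mid V]=0$. By (2), the function
$$\tilde s-E[\tilde s\mid U]-(D_1^*\tilde s)(U)-(D_2^*\tilde s)(V)$$
is then a gradient of the functional associated with $s$. Since $\|D_1\|\le1$ by (5),
$$\sigma_*\le3\|\tilde s\|+\|D_2^*\tilde s\|,\qquad\sigma_{\rm PL}\ge\|D_2^*s\|-\|s\|.\tag{18}$$
With $\rho=1+g\Lambda(f)$, we have
$$\|\tilde s\|^2=\int\frac{\rho^2}{\Lambda(f)},\quad\|s\|^2=\int\frac{(\rho-1)^2}{\Lambda(f)},\quad(D_2^*\tilde s)'=-\rho f',\quad(D_2^*s)'=(1-\rho)f'.$$
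These expressions do not involve $n$, and the bounds (18) are continuous in $(f,g)\in C^1\times L^2$. By polynomial approximation, it suffices to evaluate them at any pair in $C^1\times L^2$ with zero integrals and $\max|f|<1$.

Let $\delta>0$ be so small that $\lambda=\Lambda(1-\delta)\ge2$. Let $Q$ be the interval of length $1/\lambda$ centered at $1/2$. Choose $f\in C^1$ nondecreasing, odd about $1/2$, and equal to $\pm(1-\delta)$ outside $Q$. Let $\rho$ vanish on $Q$ and equal a constant elsewhere, chosen so that $g=(\rho-1)/\Lambda(f)$ has integral zero.

Since $\int1/\Lambda(f)\le4/\lambda$, this constant is at most $8$. Hence $\|s\|^2\le\|\tilde s\|^2\le64/\lambda$. Since $\rho f'=0$, we have $D_2^*\tilde s=0$ and $D_2^*s=f$. It follows from (18) that
$$\liminf_{n\to\infty}\sqrt{1+\Delta(2,n)}\ \ge\ \frac{\sqrt\lambda\,\|f\|-8}{24}.$$
As $\delta\to0$, we have $\lambda\to\infty$ and $\|f\|\to1$, which proves the claim.

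### 3.4. A one-parameter subfamily

This example proves Proposition 2.3(b). After exchanging the coordinates, we may assume that the first order, $p+1$, is the larger one. Take the copula of Section 3.1, let $s_2$ be the score in (15), and put
$$s_1=\frac{\{h'(u)-h(1)+h(0)\}\,\eta(v)}{\sqrt p\,c}\in\mathcal S.$$
By (13), $\|s_1\|=O(1)$. Since $c_v/c$ is bounded, $\|D_2^*s_1\|=O(1)$ as well. On the other hand,
$$(D_1^*s_1)'=-\varepsilon\Lambda(\varepsilon h)\,h'^2/\sqrt p+O(1).$$
By (13), $\int_{1/3}^{2/3}h'^2$ has order $p$. The values of $D_1^*s_1$ on $[0,1/3]$ therefore exceed those on $[2/3,1]$ by at least a constant times $\sqrt p$. So $\|\psi_{s_1}\|^2/\|s_1\|^2$ is at least a constant times $p$, which is the first assertion.

For the second assertion, put $s=s_1+s_2$ and consider the densities $c(1+ts)$ for small $|t|$. We have $\langle s_1,s_2\rangle\to0$ by (14), while $\|s_2\|$ is bounded away from zero. Section 3.1 gives $\|\psi_{s_2}\|=O(1)$. Hence $\psi_{s_2}/\langle s_2,s\rangle$ is a gradient of $t$ with bounded norm, and $\sigma_*=O(1)$. In contrast, $\sigma_{\rm PL}=\|\psi_{s_1}+\psi_{s_2}\|/\|s\|^2$ is at least a constant times $\sqrt p$.

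## 4. Discussion

When the weights are unrestricted and both orders are large, joint estimation of the copula and the marginals can gain very little asymptotically over the two-stage procedure. This holds even at weights for which unknown marginals are very costly. The conclusion depends on fitting the whole family, since Section 3.4 shows that a restriction on $R$ can make the loss as large as order $n$.

Our results are first-order statements about correctly specified bivariate models. They are uniform over positive $R$, but the sample size needed for the normal approximation depends on $m$, $n$ and $R$. We have not made the constant $C$ in Proposition 2.1 explicit, so the proposition gives no numerical guarantee at a particular small order.

The example that attains the constant $4$ takes $n$ much larger than $m$. We have determined the order of $\Delta(m,m)$ but not its constant. The growth rate of $\Delta(2,n)$ also remains open, as do the cases of discrete marginals and of three or more variables.

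## Appendix. Proof of Proposition 2.1

We split the two correction terms in $\psi_s$ by polynomial degree, using the cutoff
$$J_p=\max\{0,\lfloor p/2-p^{2/3}\rfloor\}.$$
The high-degree part is controlled by (6). The low-degree part can be large, but the following two lemmas show that it lies very close to $\mathcal T$.

**Lemma A.1.** *Let $p\ge2$, and let $z$ be a mean-zero function of $K$. There exists $y\in\mathcal Y$ with $E[y\mid U]=0$, $E[y\mid K]=z$ and $\|y\|\le4m\|z\|$.*

*Proof.* Put $F_{-1}=F_p=0$ and
$$F_k=(z_0+\dots+z_k)\,\beta_{\min(k+1,\,p-1)},\qquad0\le k<p.$$
Define $y$ by $y_k\beta_k=F_k-F_{k-1}$. Summing over $k$ and integrating over $u$ give the two conditional means. For $1\le j\le p-1$,
$$\int_0^1\frac{\beta_j^2}{\beta_{j-1}}=\int_0^1\frac{\beta_j^2}{\beta_{j+1}}=\frac{(j+1)(p-j+1)}{j(p-j)}\le4.$$
Every partial sum of $z$ is at most $m\|z\|$ in absolute value. Hence $\int y_k^2\beta_k\le16m^2\|z\|^2$ for every $k$. ∎

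**Lemma A.2.** *Let $p\ge2$. Let $g$ be a mean-zero polynomial of degree at most $J_p$, and let $\zeta$ be a mean-zero function of $K$. Put*
$$a=g+E[\zeta\mid U],\qquad y^0=g(U)-a(U)-A(U)Z_1.$$
*There exists $y\in\mathcal Y$ such that $E[y-y^0\mid U]=E[y-y^0\mid K]=0$ and*
$$\|y-y^0\|\le\epsilon_p(\|g\|+\|\zeta\|),\qquad\text{where }\epsilon_p=C\exp(-p^{1/4}).$$

*Proof.* We may assume that $\|g\|+\|\zeta\|=1$. The variable $y^0$ is represented by
$$Y=(g-a)x-\xi\dot x,\qquad\xi=4A/\sin\theta.$$
The polynomial $A$ has degree at most $p+1$ and vanishes at $0$ and $1$. Thus $\xi$ is an odd trigonometric polynomial of degree at most $p$. Denoting Fourier coefficients by hats, we see that $Y$ has the form (10) with
$$Y_{j,\omega}=\hat g_j-\hat a_j-i\omega\hat\xi_j,\qquad|j|\le p.$$

We truncate $Y$ to frequencies in $\Omega$ while preserving $x\cdot Y$. Let
$$\Omega_j=\{\omega\in\Omega:j+\omega\in\Omega\},\qquad t_j=\sum_{\omega\in\Omega_j}\pi_\omega>0,\qquad d_j=\sum_{\omega\in\Omega\setminus\Omega_j}Y_{j,\omega}\pi_\omega .$$
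Define $\widetilde Y$ by (10), with coefficients $(Y_{j,\omega}+d_j/t_j)1\{\omega\in\Omega_j\}$. By (9), it represents some $\tilde y\in\mathcal Y$. The sums $\sum_\omega Y_{j,\omega}\pi_\omega$ are unchanged, so $E[\tilde y-y^0\mid U]=0$. Write $M_j=\max_\omega|Y_{j,\omega}|$. By (7), Parseval's identity and $du\le d\theta/2$,
$$\|\tilde y-y^0\|^2\le\frac\pi2\sum_j\Bigl(\sum_{\omega\in\Omega\setminus\Omega_j}Y_{j,\omega}^2\pi_\omega+\frac{d_j^2}{t_j}\Bigr)\le\frac\pi2\sum_{|j|\le p}M_j^2\,\frac{1-t_j}{t_j}.\tag{19}$$

By symmetry, it suffices to estimate the terms with $j\ge0$. The derivative of $\xi\sin\theta$ is $2a\sin\theta$, which gives
$$i(j+1)(\hat\xi_j-\hat\xi_{j+2})=2(\hat a_j-\hat a_{j+2}),\qquad\text{and hence}\qquad|\hat\xi_j|\le4\sum_{r\ge j}|\hat a_r|.\tag{20}$$
The Legendre expansion gives $\max|g|\le m$, and clearly $\max|\zeta|\le\sqrt m$. So $M_j\le Cm^3$ for every $j$.

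For $j\le J_p$, we have $t_j\ge1/2$, and Hoeffding's inequality gives $1-t_j\le\exp(-2p^{1/3})$.

For $j>J_p$, we have $\hat g_j=0$, and $\hat a_j$ is a Fourier coefficient of $\sum_k\zeta_kx_k^2$. By (7),
$$|\hat a_j|\le\sqrt m\,h_j,\qquad h_j=\sum_{\omega\in\Omega_j}\sqrt{\pi_\omega\pi_{\omega+j}}.$$
The Cauchy–Schwarz inequality gives $h_j\le t_j$. In each term of $h_j$, one of $|\omega|$ and $|\omega+j|$ is at least $j/2$, so also $h_j\le me^{-j^2/(4p)}$. Taking the geometric mean of these two bounds, we obtain
$$|\hat a_j|\le m\sqrt{t_j}\,e^{-j^2/(8p)}.$$
The right side decreases in $j$, so (20) yields $M_j^2/t_j\le Cm^6e^{-j^2/(4p)}$.

Substituting both ranges into (19) gives
$$\|\tilde y-y^0\|^2\le Cm^7\bigl\{e^{-2p^{1/3}}+e^{-J_p^2/(4p)}\bigr\}.$$
Finally, add to $\tilde y$ the element given by Lemma A.1 for $z=E[y^0-\tilde y\mid K]$. This corrects the conditional mean given $K$, preserves the one given $U$, and multiplies the error by at most $1+4m$. ∎

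We now prove the proposition. Let $3\le m\le n$ and $s\in\mathcal S$. Write $D_i^*s=g_i+e_i$, where $g_1$ and $g_2$ are the orthogonal projections on the polynomials of degree at most $J_p$ and $J_q$, respectively. Put $W=g_1(U)+g_2(V)$.

*The high-degree part.* Let $H$ be the restriction of $(a_1,a_2)\mapsto D_1a_1+D_2a_2$ to pairs orthogonal to these polynomial spaces. Then $H^*s=(e_1,e_2)$. By (6),
$$\|H\|^2\le\kappa:=\max\{\kappa(p,J_p),\kappa(q,J_q)\}.$$
Here $\kappa\le C$ always, and $\kappa=(4+o(1))/m$ as $m\to\infty$, uniformly in $n\ge m$.

Let $\varphi\perp\mathcal T$ have norm one. Since $\varphi$ is orthogonal to $s$ and to $\mathcal O(e_1,e_2)$,
$$\langle\varphi,\psi_s\rangle=\langle\varphi,HH^*s\rangle-\langle\varphi,W\rangle=\bigl\langle\varphi,(HH^*-\tfrac\kappa2)s\bigr\rangle-\langle\varphi,W\rangle.$$
The spectrum of $HH^*$ lies in $[0,\kappa]$, so
$$\operatorname{dist}(\psi_s,\mathcal T)\le\frac\kappa2\|s\|+\operatorname{dist}(W,\mathcal T).\tag{21}$$

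*The low-degree part.* We have $\|W\|\le\sigma_{\rm PL}+\sqrt{2\kappa}\,\|s\|\le C\sigma_{\rm PL}$. Define
$$\zeta_1=E[g_2(V)\mid K],\qquad\zeta_2=E[g_1(U)\mid L].$$
By (5), $\|g_1\|\le\sqrt{p/2}\,\|s\|$. Since $\zeta_1=E[W-g_1(U)\mid K]$, we obtain the first of the bounds
$$\|g_1\|+\|\zeta_1\|\le C\sqrt p\,\sigma_{\rm PL},\qquad\|g_2\|+\|\zeta_2\|\le C\sqrt q\,\sigma_{\rm PL},\tag{22}$$
and the second follows in the same way. Each bound involves only the order of its own coordinate, which is what makes the result uniform in $n$.

Put
$$a_1=E[W\mid U]=g_1+E[\zeta_1\mid U],\qquad a_2=E[W\mid V]=g_2+E[\zeta_2\mid V].$$
Apply Lemma A.2 in each coordinate to obtain $y_i^0$ and $y_i$ for $i=1,2$. Then
$$E[y_1^0+y_2^0\mid U,V]=W-\mathcal O(a_1,a_2).$$
By (2), this function has conditional mean zero given $U$ and given $V$.

The difference $y_1-y_1^0$ has conditional mean zero given $U$ and given $K$. Since $U$ and $V$ are independent given $K$, it also has conditional mean zero given $V$. The same argument applies to $y_2-y_2^0$. Therefore the polynomial ratio $E[y_1+y_2\mid U,V]$ belongs to $\mathcal S$. From (22),
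$$\operatorname{dist}(W,\mathcal T)\le\|y_1-y_1^0\|+\|y_2-y_2^0\|\le C(\sqrt p\,\epsilon_p+\sqrt q\,\epsilon_q)\,\sigma_{\rm PL}.$$

Together with (21), this gives $\operatorname{dist}(\psi_s,\mathcal T)\le(2+o(1))\sigma_{\rm PL}/m$, uniformly in $n\ge m$, $R$ and $s$. By (4), the second assertion of the proposition follows.

*Small orders.* For the first assertion, it remains to show that $\sup_{n\ge m}\Delta(m,n)<\infty$ for each fixed $m\ge3$.

Apply Lemma A.2 in the second coordinate with $g=g_2$ and $\zeta=0$, and condition on $(U,V)$. This gives a polynomial ratio $f_1$ with $\|f_1+D_2g_2\|\le C\|g_2\|$ and with the same conditional means as $-D_2g_2$. By (2), these means are $E[g_2(V)\mid U]$ given $U$ and zero given $V$.

Next, take $y$ from Lemma A.1 with $z=\zeta_1$. The polynomial ratio $f_2=E[\zeta_1-y\mid U,V]$ has the same two conditional means, and $\|f_2\|\le(1+4m)\|g_2\|$. Hence $f_1-f_2\in\mathcal S$, and
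$$T=\mathcal O(0,g_2)+f_1-f_2\in\mathcal T,\qquad\|T\|\le Cm\|g_2\|.$$
By (2), $\langle\psi_s,T\rangle=\langle s,T\rangle-\|g_2\|^2$. Both inner products are at most $\sigma_*\|T\|$ in absolute value, so $\|g_2\|\le Cm\,\sigma_*$. It follows that
$$\sigma_{\rm PL}\le\|s\|+\|D_1^*s\|+\|e_2\|+\|g_2\|\le Cm\,\sigma_*,$$
independently of $n$. This completes the proof. ∎

## References

Baker, R. (2008). An order-statistics-based method for constructing multivariate distributions with fixed marginals. *Journal of Multivariate Analysis* 99, 2312–2327.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Chen, X., Fan, Y., Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *Journal of the American Statistical Association* 101, 1228–1240.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *Journal of Approximation Theory* 31, 325–343.

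Dou, X., Kuriki, S., Lin, G. D., Richards, D. (2016). EM algorithms for estimating the Bernstein copula. *Computational Statistics & Data Analysis* 93, 228–245. arXiv:1301.2677.

Genest, C., Ghoudi, K., Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* 82, 543–552.

Genest, C., Werker, B. J. M. (2002). Conditions for the asymptotic semiparametric efficiency of an omnibus estimator of dependence parameters in copula models. In: *Distributions with Given Marginals and Statistical Modelling*. Kluwer, 103–112.

Hoff, P. D., Niu, X., Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20, 604–622.

Klaassen, C. A. J., Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

Radcliffe, J. M. (1971). Some properties of coherent spin states. *Journal of Physics A* 4, 313–323.

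Sancetta, A., Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20, 535–562.

Segers, J., van den Akker, R., Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Annals of Statistics* 42, 1911–1940.
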